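\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Lt}{\mathcal{L}}
\newcommand{\Kt}{\mathcal{K}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Br}{\mathbf{B}}
\newcommand{\Dm}{\mathbf{D}}
\newcommand{\pos}{\operatorname{pos}}

\title{The price of simpler comparabilities:\\ growth rates for replacing abstract lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the declarative comparabilities of Nourine, Petit and Vilmin, values are compared in finite lattices. Each choice of one threshold per attribute, called a reality, gives a relation its own set of functional dependencies (FDs). We ask whether simpler lattices, such as numerical similarity scales, can reproduce all these sets. The attributes are kept, but the data and the comparisons may be redesigned, and further sets of FDs may appear.

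Fix a lattice $\Lt$, used on each of $n$ attributes, and a class of replacement lattices closed under ordinal sums. We prove that the worst-case size of the replacement lattices is $\chi^n2^{\pm o(n)}$. Here $\chi$ is a fractional covering number, which exceeds $1$ unless $\Lt$ order-embeds in a member of the class. For the class of lattices of breadth at most $d$, and relations with at most $n$ tuples, the worst-case number of tuples needed is $\chi^{n/(2d)}2^{\pm o(n)}$. For chains, $\chi$ is the width of $\Lt$. In particular, we give a relation with three tuples and $n+3$ attributes that numerical scales cannot reproduce with fewer than $2^{n/2}$ tuples, which is tight up to a constant factor.
\end{abstract}

\section{Introduction}

Does it take a lattice to say how similar two values are? Most similarity-based dependencies use a number, and regard two values as equal when this number passes a threshold \cite{JCE17,SC11}. Nourine, Petit and Vilmin \cite{NPV} allow more. In their framework, each attribute has an arbitrary finite \emph{abstract lattice} of outcomes for its comparisons. A \emph{reality} selects a threshold in each lattice, and under every reality the functional dependencies (FDs) of a relation describe a closure system. One relation thus carries a whole family of closure systems, one for each meaning of equality.

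A natural way to improve this theory would be a normal form, showing that a restricted class of lattices is enough. Chains are the obvious candidate, since they amount to ordinary scores. They also avoid a source of hardness found in \cite{NPV}. Deciding whether an FD holds in some \emph{strong} reality is NP-complete, by a reduction that uses the four-element diamond. On chains every reality is strong, so the polynomial algorithm of \cite{NPV} for ordinary realities applies. If one score per attribute is too little, one might try two or three.

Counting does not rule out such a normal form: a chain has as many realities as any other lattice of the same size. In this paper, we determine how far the abstract lattices can be simplified. We say that a relation $r'$ \emph{simulates} a relation $r$ with the same attributes if every closure system of $r$ is also a closure system of $r'$. Nothing else is required, so the lower bounds apply to every translation that keeps the attributes, whether or not it can be computed efficiently.

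\paragraph{Contributions.}
To a lattice $\Lt$ and a class $\K$ of lattices we associate a number $\chi=\chi(\Lt,\K)\geq1$. It equals $1$ exactly when $\Lt$ order-embeds in a member of $\K$. Below, $\Lt$, $\K$ and $d$ are fixed, and the number $n$ of attributes grows.
\begin{itemize}
\item We construct relations over $\Lt$ with at most $\log_2n$ tuples whose simulations over $\K$ all use a lattice with at least $\chi^{n-o(n)}$ elements. If the members of $\K$ have breadth at most $d$, these simulations also have at least $\chi^{n/(2d)-o(n)}$ tuples (Theorem~\ref{thm:lower}).
\item We show that both exponents are optimal.
\begin{itemize}
\item If $\K$ is closed under ordinal sums, lattices with $O(n\chi^n)$ elements always suffice (Theorem~\ref{thm:stack}).
\item If $\K$ consists of all lattices of breadth at most $d$, then $\chi^{n/(2d)}2^{o(n)}$ tuples suffice for relations with $2^{o(n)}$ tuples (Theorem~\ref{thm:tuples}). The proof uses a Behrend-type construction.
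\end{itemize}
\item For simulations by chains, we allow a different lattice on each attribute. The cost is governed by the product of their widths. When enough attributes are two-valued, the lower and upper bounds coincide on one attribute (Theorem~\ref{thm:chains}).
\end{itemize}

\paragraph{Paper organization.}
Section~\ref{sec:nutshell} explains the results on an example, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:simulation} defines simulations and the number $\chi$. The bounds are proved in Section~\ref{sec:cost}. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and open questions. The auxiliary statements are proved in the appendices.

\section{Results in a nutshell}\label{sec:nutshell}

\begin{example}[Running example]\label{ex:running}
The attributes $A_1,\dots,A_n$ store pairs, such as a given name and a family name. The comparison of two pairs returns $1$ if both components agree, $a$ if only the first does, $b$ if only the second does, and $0$ otherwise. These outcomes form the diamond $0<a,b<1$. Three more attributes $E_0,E_1,E_2$ are compared by plain equality. Let $r$ be the following relation on this set $R$ of $n+3$ attributes.
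\[
\begin{array}{c|ccc|ccc}
 &E_0&E_1&E_2&A_1&\cdots&A_n\\ \hline
t_0&0&0&0&(0,0)&\cdots&(0,0)\\
t_1&1&0&1&(0,1)&\cdots&(0,1)\\
t_2&2&1&0&(1,0)&\cdots&(1,0)
\end{array}
\]
Split $\{A_1,\dots,A_n\}$ into two sets $X$ and $Y$. Use the threshold $a$ on $X$, so that only given names matter there, and the threshold $b$ on $Y$. The resulting closure system is
\[
\{\emptyset,\ X\cup\{E_1\},\ Y\cup\{E_2\},\ R\}.
\]
Thus three tuples carry at least $2^n$ different sets of FDs.
\end{example}

There is a crude way to obtain all these sets from chains. We make one copy of the data for each choice of $X$, and give each copy its own interval of scores. The thresholds then select a copy by pointing into its interval. This seems wasteful, since the threshold of each attribute records the choices made for all the others. Our lower bounds say that some attribute has to keep such a record.

\begin{example}[Continued]
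By Theorem~\ref{thm:chains}, every simulation of $r$ over chains has at least $2^n+1$ abstract values on $E_0$, although $E_0$ had only two. It also has at least $2^{n/2}$ tuples, which is more than a billion for $n=60$. Conversely, there is a simulation with $2^n+1$ abstract values on $E_0$ and at most $4\cdot2^{n/2}+2$ tuples.
\end{example}

For a general class $\K$, one copy of the data can serve all thresholds in a part of $\Lt$ that some member of $\K$ can imitate. The number $\chi$ measures how many such parts it takes to cover $\Lt$, and about $\chi^n$ copies are enough. In lattices of breadth $d\geq2$, a copy can be identified by $d$ of its comparisons rather than by one. The copies may then overlap, which divides the exponent of the number of tuples by $d$.

\section{Preliminaries}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$. Logarithms are in base $2$ unless written $\ln$.

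\paragraph{Lattices, breadth.}
All lattices are finite and have at least two elements. Classes of lattices are non-empty and closed under isomorphism. The bottom and top of $\Lt$ are $0$ and $1$, and $\Lt^+=\Lt\setminus\{0\}$. An \emph{order embedding} is a map $e$ such that $x\leq y\iff e(x)\leq e(y)$. The \emph{ordinal sum} $\Kt_1\oplus\Kt_2$ is the disjoint union of two lattices, with all of $\Kt_1$ placed below all of $\Kt_2$. The \emph{width} of a poset is the largest size of an antichain. By Dilworth's theorem \cite{Dil50}, a finite poset of width $w$ can be partitioned into $w$ chains.

Let $d\geq1$. A lattice has \emph{breadth} at most $d$ if the meet of each non-empty subset is the meet of at most $d$ of its elements. It has \emph{dimension} at most $d$ if it order-embeds in a product of $d$ chains. We denote these two classes by $\Br_d$ and $\Dm_d$. Both are closed under ordinal sums, and $\Br_1=\Dm_1$ is the class of chains. A \emph{$d$-crown} consists of elements $\alpha_0,\dots,\alpha_d,\beta_0,\dots,\beta_d$, not necessarily distinct, such that $\alpha_i\leq\beta_j$ if and only if $i\neq j$. The next lemma is standard.

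\begin{lemma}\label{lem:crown}
A lattice has breadth at most $d$ if and only if it has no $d$-crown.
\end{lemma}

A product of $d$ chains has breadth at most $d$, and order embeddings preserve crowns. Hence $\Dm_d\subseteq\Br_d$.

\paragraph{Comparabilities, realities.}
The following notions come from \cite{NPV}. Let $R$ be a finite set of attributes. A \emph{scheme context} gives each $A\in R$ an abstract lattice $\Lt_A$ and a commutative, surjective \emph{comparability function} $f_A\colon\mathrm{dom}(A)^2\to\Lt_A$. The elements of $\Lt_A$ are \emph{abstract values}, and those of $\prod_A\Lt_A$ are \emph{abstract tuples}. A relation $r$ is a finite non-empty set of tuples. Comparing tuples attribute by attribute gives the set
\[
f(r)=\bigl\{\langle f_A(t[A],t'[A])\rangle_{A\in R}\mid t,t'\in r\bigr\},
\]
which has at most $|r|(|r|+1)/2\leq|r|^2$ elements. The meets of the subsets of $f(r)$ form the lattice $\Lt_r$. We say that $r$ is \emph{over $\Lt$} if every $\Lt_A$ equals $\Lt$, and \emph{over $\K$} if every $\Lt_A$ belongs to $\K$.

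A \emph{reality} applies to each attribute a meet-homomorphism from $\Lt_A$ onto $\{0,1\}$. Equivalently, it is a map
\[
g_u(x)=\{A\in R\mid u[A]\leq x[A]\}
\]
given by a \emph{threshold} $u\in\prod_A\Lt_A^+$. The \emph{closure system generated} by a family of subsets consists of the intersections of its subfamilies, the empty intersection being the ground set. Since $g_u$ turns meets into intersections, $g_u(\Lt_r)$ is the closure system generated by $g_u(f(r))$.

An FD $X\to A$, where $X$ may be empty, holds in $r$ under $g_u$ if every member of $g_u(\Lt_r)$ that contains $X$ also contains $A$. The closure system and the set of valid FDs determine each other. We write $Z^0(u)$ for the least member of $g_u(\Lt_r)$.

The next lemma lets us work with abstract tuples instead of relations.

\begin{lemma}\label{lem:realize}
Let $(\Lt_A)_{A\in R}$ be lattices and let $G\subseteq\prod_A\Lt_A$ be non-empty. There are a scheme context with these lattices and a relation $r$ such that $\Lt_r$ consists of the meets of the subsets of $G$. We can require either of the following:
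\begin{enumerate}
\item $|r|=|G|+1$, and every threshold turns each $f_A$ into an equivalence relation;
\item $|r|\leq\sqrt{2|G|}+2$, and each $f_A$ is reflexive, i.e., $f_A(\xi,\xi)=1$ for all $\xi$.
\end{enumerate}
\end{lemma}

\section{Simulating a relation with other lattices}\label{sec:simulation}

\subsection{Defining simulations}

\begin{definition}[simulation]
Let $r$ and $r'$ be relations with the same set of attributes, each with its own scheme context. We say that $r'$ \emph{simulates} $r$ if for every threshold $u$ of $r$ there is a threshold $s_u$ of $r'$ such that $g_{s_u}(\Lt_{r'})=g_u(\Lt_r)$.
\end{definition}

The value $s_u[A]$ may depend on all of $u$. The relation $r'$ may also have closure systems that $r$ does not have. The next example shows why we allow this.

\begin{example}
Let $A_1,A_2$ have two-element lattices and let $A_3$ have the diamond. Let $\Lt_r$ be generated by $\langle1,0,a\rangle$ and $\langle0,1,b\rangle$. Each of $A_1\to A_3$ and $A_2\to A_3$ holds in some reality, but no reality satisfies both. Over chains, if they hold under thresholds $s$ and $s'$ respectively, then both hold under $\langle1,1,\min(s[A_3],s'[A_3])\rangle$. So no relation over chains has exactly the same closure systems as $r$.
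\end{example}

\subsection{The covering number}

\begin{definition}[representable set, covering number]
A set $T\subseteq\Lt^+$ is \emph{representable} in a lattice $\Kt$ if there are maps $\sigma\colon T\to\Kt$ and $\tau\colon\Lt\to\Kt$ such that
\[
a\leq z\iff\sigma(a)\leq\tau(z)\qquad\text{for all }a\in T,\ z\in\Lt.
\]
It is \emph{$\K$-representable} if it is representable in a member of $\K$. The \emph{covering number} $\chi(\Lt,\K)$ is the least total of non-negative weights on the $\K$-representable sets such that, for each $a\in\Lt^+$, the sets containing $a$ have total weight at least $1$.
\end{definition}

Taking $z=0$ shows that $\sigma(a)\neq0$. Singletons are always representable, so $1\leq\chi\leq|\Lt^+|$. By linear programming duality, there is a probability distribution $\mu$ on $\Lt^+$ such that
\begin{equation}\label{eq:dual}
\mu(T)\leq1/\chi\qquad\text{for every $\K$-representable set }T.
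\end{equation}

\begin{proposition}\label{prop:chi}
Let $\Lt$ be a lattice and $\K$ a class of lattices.
\begin{enumerate}
\item $\chi(\Lt,\K)=1$ if and only if $\Lt$ order-embeds in a member of $\K$.
\item If $\chi(\Lt,\K)>1$, every member of $\K$ has breadth at most $|\Lt|-1$.
\item $\chi(\Lt,\Br_1)$ is the width of $\Lt$.
\item If $\Lt$ is the Boolean lattice with $d+1$ atoms, then $\chi(\Lt,\Br_d)=\chi(\Lt,\Dm_d)=1+1/d$.
\end{enumerate}
\end{proposition}

A \emph{box} is a product $\prod_{A\in R}T_A$ of $\K$-representable sets. The usual random rounding of a fractional cover \cite{Lov75,MP71} gives the following.

\begin{lemma}\label{lem:boxes}
If $|R|=n$, then $(\Lt^+)^R$ can be covered by $N=\lceil n\chi^n\ln|\Lt|\rceil$ boxes.
\end{lemma}

\section{The cost of a simulation}\label{sec:cost}

We begin with chains, where the argument is shortest and the bounds are sharpest. We then prove the general lower bound and the two upper bounds that match it. Throughout, $\Kt_A$ denotes the abstract lattice of $A$ in the simulating relation.

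\subsection{Chains}

\begin{theorem}\label{thm:chains}
Let $(\Lt_A)_{A\in R}$ be lattices of widths $w_A$, and let $W=\prod_Aw_A$.
\begin{enumerate}
\item Every relation $r$ with these lattices is simulated by a relation over chains that has at most $(|r|+1)\sqrt W+2$ tuples and satisfies $|\Kt_A|\leq1+(|\Lt_A|-1)W/w_A$ for all $A$.
\item Let $w\geq2$ be an integer bounding all the $w_A$, and assume that $w+1$ attributes $E_0,\dots,E_w$ have two-element lattices. There is a relation with these lattices and $w+1$ tuples such that each of its simulations over chains has at least $\sqrt W$ tuples and satisfies $|\Kt_{E_0}|\geq1+W$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Item 1.} Partition each $\Lt_A^+$ into $w_A$ chains. Choosing one chain per attribute partitions the thresholds into $W$ products $\prod_AT_{c,A}$, where $c\in[W]$. Let $x_0=\bigwedge f(r)$. The chain $\Kt_A$ consists, in increasing order, of
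\begin{itemize}
\item a bottom $0$;
\item an element $e$, present only if $x_0[A]\neq0$;
\item the pairs $(c,a)$ with $a\in T_{c,A}$ and $a\nleq x_0[A]$, ordered lexicographically.
\end{itemize}
Each $a\in\Lt_A^+$ lies in $T_{c,A}$ for $W/w_A$ values of $c$. If $e$ is present, the pairs with $a=x_0[A]$ are absent. This gives the bound on $|\Kt_A|$.

For $x\in f(r)$ and $c\in[W]$, consider the elements of $\Kt_A$ among $0$, $e$, the pairs $(c',a)$ with $c'<c$, and the pairs $(c,a)$ with $a\leq x[A]$. They form an initial segment. Let $x^c[A]$ be its last element.

Let $u$ belong to the $c$-th product. Put $s[A]=e$ if $u[A]\leq x_0[A]$, that is, if $A\in Z^0(u)$. Put $s[A]=(c,u[A])$ otherwise. Then
\begin{equation}\label{eq:stack}
g_s(x^{c'})=\begin{cases}
Z^0(u)&\text{if }c'<c,\\
g_u(x)&\text{if }c'=c,\\
R&\text{if }c'>c.
\end{cases}
\end{equation}
These sets generate $g_u(\Lt_r)$. Applying Lemma~\ref{lem:realize}(2) to the at most $W|r|(|r|+1)/2$ abstract tuples $x^c$ gives the simulation.

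\medskip
\emph{Item 2.} Let $P=R\setminus\{E_0,\dots,E_w\}$. For $A\in P$, choose an antichain $\{a_{A,1},\dots,a_{A,w_A}\}$ in $\Lt_A^+$. For $i\in[w]$, define the abstract tuple $x_i$ by
\[
x_i[E_j]=\begin{cases}1&\text{if }j=i,\\0&\text{otherwise,}\end{cases}
\qquad
x_i[A]=\begin{cases}a_{A,i}&\text{if }i\leq w_A,\\0&\text{otherwise}\end{cases}
\quad(A\in P).
\]
Let $r$ be the relation that Lemma~\ref{lem:realize}(1) gives for $x_1,\dots,x_w$.

Consider the $W$ thresholds $u$ whose values on $P$ lie in the chosen antichains. For each of them, the sets
\[
Z_i(u)=g_u(x_i)=\{E_i\}\cup\{A\in P\mid u[A]=a_{A,i}\}
\]
are pairwise disjoint, and $g_u(\Lt_r)=\{\emptyset,Z_1(u),\dots,Z_w(u),R\}$. In particular, $Z_i(u)$ is the only member that contains $E_i$ but not $E_0$.

Let $r'$ simulate $r$ over chains, and put $G=f(r')$. The set $Z_i(u)$ is an intersection of sets $g_{s_u}(y)$ with $y\in G$, one of which must omit $E_0$. So there is $y_i(u)\in G$ with $g_{s_u}(y_i(u))=Z_i(u)$. Define
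\[
V(u)=\{y\in G\mid s_u[E_0]\leq y[E_0]\}.
\]
Note that $y_i(u)\notin V(u)$.

We show that $V(u)=V(v)$ implies $u=v$. For each $i$, let $y_i$ be one of $y_i(u),y_i(v)$ with the greatest value on $E_i$. Under both $s_u$ and $s_v$, the image of $y_i$ contains $E_i$. It omits $E_0$ in both cases, because $V(u)=V(v)$. Hence $g_{s_u}(y_i)=Z_i(u)$ and $g_{s_v}(y_i)=Z_i(v)$. Suppose that $u[A]=a_{A,i}$ and $v[A]=a_{A,j}$ with $i\neq j$. As $\Kt_A$ is a chain, we get both
\[
y_j[A]<s_u[A]\leq y_i[A]\qquad\text{and}\qquad y_i[A]<s_v[A]\leq y_j[A],
\]
a contradiction.

Thus the $W$ non-zero values $s_u[E_0]$ are distinct, and $|\Kt_{E_0}|\geq1+W$. The sets $V(u)$ are $W$ distinct, nested, proper subsets of $G$. Therefore $|r'|^2\geq|G|\geq W$.
\end{proof}

The relation of Example~\ref{ex:running} has the lattice $\Lt_r$ of item 2, with $w=2$ and $W=2^n$.

\subsection{A lower bound for every class of lattices}

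In the last proof, the threshold of one attribute determined abstract tuples $y_i$ that played the role of the $x_i$. This relied on taking the greater of two elements, which is not possible outside chains. Instead, we use bounded breadth: in a large set of abstract values, almost every element lies above the meet of the others. We will find an attribute whose threshold determines substitutes for most of the $x_i$, and these substitutes will be correct on most attributes.

\begin{theorem}\label{thm:lower}
Let $\Lt$ be a lattice. For every sufficiently large $n$, there is a relation $r_n$ over $\Lt$, with $n$ attributes and at most $\log n$ tuples, that has the following property. Let $d\geq1$, let $\K\subseteq\Br_d$, and put $\chi=\chi(\Lt,\K)$. Every simulation $r'$ of $r_n$ over $\K$ satisfies
\[
\max_A|\Kt_A|\geq\chi^{\,n-O(n/\sqrt{\log n})}
\qquad\text{and}\qquad
|r'|\geq\chi^{\,n/(2d)-O(n/\sqrt{\log n})}.
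\]
The implied constants depend only on $\Lt$ and $d$.
\end{theorem}

\begin{proof}
\emph{The relation.} Let $q=\lfloor(\log n)/(2|\Lt|)\rfloor$, $I=[q]\times\Lt$ and $k=|I|$. Then $2^k\leq\sqrt n$. We take an attribute $E_J$ for each $J\subseteq I$. The other attributes are split into $q$ groups $P_1,\dots,P_q$, each of size at least $p=\lfloor(n-\sqrt n)/q\rfloor$. For $i=(\gamma,z)\in I$, define
\[
x_i[E_J]=\begin{cases}1&\text{if }i\in J,\\0&\text{otherwise,}\end{cases}
\qquad
x_i[A]=\begin{cases}z&\text{if }A\in P_\gamma,\\1&\text{if $A$ lies in another group.}\end{cases}
\]
Let $r=r_n$ be the relation that Lemma~\ref{lem:realize}(1) gives for these abstract tuples. It has $k+1\leq\log n$ tuples.

For a threshold $u$ and a set $Y\subseteq I$, put $Z_Y(u)=\bigcap_{i\in Y}g_u(x_i)$. These sets are the members of $g_u(\Lt_r)$. We have $E_J\in Z_Y(u)$ if and only if $Y\subseteq J$, so $Z_Y(u)$ determines $Y$.

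\medskip
\emph{Notation for the simulation.} The bounds are trivial if $\chi=1$, so assume $\chi>1$. Let $r'$ simulate $r$ over $\K$, fix a threshold $s_u$ for each $u$, and put $G=f(r')$. For $y\in G$, let $Y_u(y)$ be the unique set $Y$ such that $g_{s_u}(y)=Z_Y(u)$.

Each $Z_{\{i\}}(u)$ is an intersection of sets $g_{s_u}(y)$. Hence $\{i\}$ is a union of sets $Y_u(y)$, and we can fix $y_i(u)\in G$ with $Y_u(y_i(u))=\{i\}$. For $J\subseteq I$, define
\begin{equation}\label{eq:V}
V_J(u)=\{y\in G\mid s_u[E_J]\leq y[E_J]\}=\{y\in G\mid Y_u(y)\subseteq J\}.
\end{equation}
Let $h$ be the maximum, over $J$, of the number of distinct sets $V_J(u)$ as $u$ varies. We claim that
\begin{equation}\label{eq:h}
h\leq\max_A|\Kt_A|\qquad\text{and}\qquad h\leq|G|^d+1\leq|r'|^{2d}+1.
\end{equation}
The first bound holds because $s_u[E_J]$ determines $V_J(u)$. For the second, suppose that $V_J(u)$ is non-empty, and let $\beta$ be the meet of the values $y[E_J]$ for $y\in V_J(u)$. Then $V_J(u)=\{y\in G\mid\beta\leq y[E_J]\}$. As $\beta$ is the meet of at most $d$ of these values, $d$ elements of $G$ determine $V_J(u)$. It remains to bound $h$ from below.

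\medskip
\emph{Step 1: a small set of indices spans most of the others.} Fix $u$. For $B\subseteq I$ and $i\in I\setminus B$, say that $B$ \emph{spans} $i$ if
\begin{equation}\label{eq:span}
\bigwedge_{j\in B}y_j(u)[E_{B\cup\{i\}}]\ \leq\ y_i(u)[E_{B\cup\{i\}}].
\end{equation}
Let $b=\lfloor\sqrt k\rfloor$ and let $J\subseteq I$ have $b+1$ elements. The meet of the values $y_j(u)[E_J]$, $j\in J$, is the meet of at most $d$ of them. So $J\setminus\{i\}$ spans $i$ for all but at most $d$ indices $i\in J$. On average over the sets $B$ of size $b$, the number of indices outside $B$ that $B$ does not span is therefore at most
\[
d\binom{k}{b+1}\Big/\binom kb=\frac{d(k-b)}{b+1}\leq d\sqrt k.
\]
Choose a set $B(u)$ of size $b$ for which this number is at most $d\sqrt k$. Let $S(u)\subseteq I\setminus B(u)$ be the set of indices that it spans. Then
\begin{equation}\label{eq:S}
|I\setminus S(u)|\leq(d+1)\sqrt k.
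\end{equation}

\medskip
\emph{Step 2: one set $V_B$ determines substitutes for the spanned indices.} Partition the thresholds $u$ according to the triple $\bigl(B(u),S(u),V_{B(u)}(u)\bigr)$. There are at most $3^kh$ classes. Let $C$ be a class, with sets $B$ and $S$. Fix one $u\in C$ and write $y_i=y_i(u)$ for $i\in I$. We show that
\begin{equation}\label{eq:sub}
i\in Y_v(y_i)\subseteq B\cup\{i\}\qquad\text{for all }v\in C\text{ and }i\in S.
\end{equation}
Put $J=B\cup\{i\}$. For each $j\in B$, equation \eqref{eq:V} gives
\[
y_j\in V_B(u)=V_B(v)\subseteq V_J(v).
\]
Hence $s_v[E_J]\leq\bigwedge_{j\in B}y_j[E_J]$, and \eqref{eq:span} yields $s_v[E_J]\leq y_i[E_J]$. This means that $Y_v(y_i)\subseteq J$. On the other hand, $y_i\notin V_B(u)=V_B(v)$, so $Y_v(y_i)\nsubseteq B$. This proves \eqref{eq:sub}.

\medskip
\emph{Step 3: each class is small.} Call the group $P_\gamma$ \emph{good} for $C$ if $\{\gamma\}\times\Lt\subseteq S$. By \eqref{eq:S}, and since $k=q|\Lt|$, the number of attributes in good groups is at least
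\[
n^*=p\bigl(q-(d+1)\sqrt k\bigr)=n-O(n/\sqrt{\log n}).
\]
Let $A$ lie in a good group $P_\gamma$. Since $B$ and $S$ are disjoint, no index in $B$ has first component $\gamma$. So $x_j[A]=1$ for all $j\in B$. Together with \eqref{eq:sub}, this gives, for all $v\in C$ and $z\in\Lt$,
\[
s_v[A]\leq y_{(\gamma,z)}[A]\iff A\in g_v(x_{(\gamma,z)})\iff v[A]\leq z.
\]
Let $T_A=\{v[A]\mid v\in C\}$. For each $a\in T_A$, pick $v\in C$ with $v[A]=a$ and put $\sigma(a)=s_v[A]$. Put $\tau(z)=y_{(\gamma,z)}[A]$. The equivalence above says that these maps represent $T_A$ in $\Kt_A$.

Now draw a threshold at random, with independent coordinates distributed according to the distribution $\mu$ of \eqref{eq:dual}. It can lie in $C$ only if its value on $A$ lies in $T_A$ for every attribute $A$ of a good group. So $C$ has probability at most $\chi^{-n^*}$. The classes cover all thresholds, and $3^k\leq n$. We obtain $h\geq\chi^{n^*}/n$, and \eqref{eq:h} gives both bounds. For a fixed $\Lt$, the number $\chi$ takes only finitely many values, so the constants do not depend on $\K$.
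\end{proof}

\begin{corollary}
For every lattice $\Lt$ and every class $\K$, one of the following holds.
\begin{enumerate}
\item $\Lt$ order-embeds in some $\Kt\in\K$, and every relation over $\Lt$ is simulated over $\Kt$ without changing its tuples.
\item Every simulation of $r_n$ over $\K$ has $2^{\Omega(n)}$ tuples and uses a lattice with $2^{\Omega(n)}$ elements.
\end{enumerate}
\end{corollary}

\begin{proof}
If there is an embedding, apply it to the outputs of the comparability functions and to the thresholds. Surjectivity is restored by adding unused values to the domains. Otherwise, Proposition~\ref{prop:chi} gives $\chi>1$ and $\K\subseteq\Br_{|\Lt|-1}$, so Theorem~\ref{thm:lower} applies.
\end{proof}

\begin{remark}
The lower bounds on tuples cover real-valued similarities. Suppose that each attribute has $d$ real scores, and that two values count as equal when every score reaches its threshold. A simulation involves finitely many scores and thresholds, and they lie above the bottom of a finite product of $d$ chains. Theorem~\ref{thm:lower} then applies with $\K=\Dm_d$, and Theorem~\ref{thm:chains} applies when $d=1$.
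\end{remark}

\subsection{Matching upper bounds}

For the number of abstract values, it is enough to stack copies of the data.

\begin{theorem}\label{thm:stack}
Fix a lattice $\Lt$ and a class $\K$ closed under ordinal sums, and put $\chi=\chi(\Lt,\K)$. Every relation $r$ over $\Lt$ with $n$ attributes has a simulation over $\K$ with $O(|r|\sqrt{n\chi^n})$ tuples in which every lattice has $O(n\chi^n)$ elements.
\end{theorem}

\begin{proof}
Fix one representation of each $\K$-representable subset of $\Lt^+$. These finitely many representations use lattices of bounded size. Let $\prod_AT_{c,A}$, $c\in[N]$, be the boxes of Lemma~\ref{lem:boxes}. Let $\sigma_{c,A}$ and $\tau_{c,A}$ be the fixed maps representing $T_{c,A}$, in a lattice $\Kt_{c,A}$. Fix also $\Kt_0\in\K$, with top $e$, and put
\[
\Kt_A=\Kt_0\oplus\Kt_{1,A}\oplus\dots\oplus\Kt_{N,A}.
\]
For $x\in f(r)$ and $c\in[N]$, let $x^c[A]=\tau_{c,A}(x[A])\in\Kt_{c,A}$.

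Let $u$ lie in the $c$-th box. Put $s[A]=e$ if $A\in Z^0(u)$, and $s[A]=\sigma_{c,A}(u[A])$ otherwise. Then \eqref{eq:stack} holds again, so the sets $g_s(x^{c'})$ generate $g_u(\Lt_r)$. We conclude by applying Lemma~\ref{lem:realize}(2) to the at most $N|r|^2$ abstract tuples $x^c$.
\end{proof}

For $d\geq2$, this construction uses more tuples than Theorem~\ref{thm:lower} demands. To close the gap, we let the copies overlap. The overlaps must not create a $d$-crown out of elements of different copies. The next lemma provides a suitable pattern. It is a variant of constructions of Behrend and of Ruzsa and Szemer\'edi (see Section~\ref{sec:related}).

\begin{lemma}\label{lem:behrend}
Let $d,D\geq2$ and $m,N\geq1$ be integers. There are a set $\Omega$, a map $\pos\colon\Omega\to[m]$ and sets $H_1,\dots,H_N\subseteq\Omega$ such that:
\begin{enumerate}
\item $\pos$ maps each $H_c$ bijectively onto $[m]$;
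\item if $\omega_0,\dots,\omega_d\in\Omega$ are distinct and $H_{c_i}\supseteq\{\omega_j\mid j\neq i\}$ for $0\leq i\leq d$, then $c_0=\dots=c_d$;
\item $|\Omega|\leq m\,(2dm^{d-1})^D(DN)^{D/(dD-2)}$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:tuples}
Fix a lattice $\Lt$ and $d\geq1$, and put $\chi=\chi(\Lt,\Br_d)$. Let $r$ be a relation over $\Lt$ with $n$ attributes, and let $\lambda=\log(2|r|)$. Then $r$ has a simulation over $\Br_d$ with at most
\[
\chi^{\,n/(2d)}\cdot2^{O(\lambda+\sqrt{n\lambda})}
\]
tuples. This is $\chi^{n/(2d)}2^{o(n)}$ when $|r|=2^{o(n)}$.
\end{theorem}

\begin{proof}
The case $d=1$ follows from Theorem~\ref{thm:stack}, so assume $d\geq2$. Write $f(r)=\{x_1,\dots,x_m\}$. Let $\prod_AT_{c,A}$, $c\in[N]$, be the boxes of Lemma~\ref{lem:boxes} for the class $\Br_d$. Apply Lemma~\ref{lem:behrend} with $D=2+\lfloor\sqrt{n/\lambda}\rfloor$.

\medskip
\emph{The lattices.} For an attribute $A$, let $\mathcal F_A$ be the closure system on $\Omega$ generated by the sets
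\[
U^A_{c,a}=\{\omega\in H_c\mid a\leq x_{\pos(\omega)}[A]\},\qquad c\in[N],\ a\in T_{c,A}.
\]
Let $\Kt_A$ be $\mathcal F_A$ ordered by reverse inclusion, with a new bottom added.

We check that $\Kt_A\in\Br_d$. Suppose that $\alpha_0,\dots,\alpha_d,\beta_0,\dots,\beta_d$ is a $d$-crown. No element of a crown is the bottom. So all of them are in $\mathcal F_A$, and $\alpha_i\supseteq\beta_j$ if and only if $i\neq j$. Pick $\omega_i\in\beta_i\setminus\alpha_i$, and a generating set $U^A_{c_i,a_i}$ that contains $\alpha_i$ and omits $\omega_i$. Then
\[
\omega_j\in U^A_{c_i,a_i}\iff i\neq j.
\]
In particular, the $\omega_j$ are distinct. By Lemma~\ref{lem:behrend}(2), the $c_i$ have a common value $c$, and so every $\omega_j$ lies in $H_c$. Consequently, $a_i\leq x_{\pos(\omega_j)}[A]$ if and only if $i\neq j$. Since all the $a_i$ belong to $T_{c,A}$, a representation of $T_{c,A}$ carries this configuration to a $d$-crown in a member of $\Br_d$. This contradicts Lemma~\ref{lem:crown}.

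\medskip
\emph{The simulation.} For $\omega\in\Omega$, let $y_\omega[A]$ be the smallest set in $\mathcal F_A$ that contains $\omega$. For $F\in\mathcal F_A$, we have $F\leq y_\omega[A]$ in $\Kt_A$ if and only if $\omega\in F$.

Let $u$ lie in the $c$-th box. Put $s[A]=\Omega$ if $A\in Z^0(u)$, and $s[A]=U^A_{c,u[A]}$ otherwise. Then
\[
g_s(y_\omega)=\begin{cases}g_u(x_{\pos(\omega)})&\text{if }\omega\in H_c,\\ Z^0(u)&\text{otherwise.}\end{cases}
\]
By Lemma~\ref{lem:behrend}(1), these sets generate $g_u(\Lt_r)$. Lemma~\ref{lem:realize}(2) now gives a simulation with at most $\sqrt{2|\Omega|}+2$ tuples.

\medskip
\emph{The size.} We have $\log m\leq2\lambda$, $\log(DN)=n\log\chi+O(\log(2n))$ and $D/(dD-2)=1/d+O(1/D)$. Hence
\[
\log|\Omega|\leq\frac nd\log\chi+O\Bigl(D\lambda+\frac nD+\log(2n)\Bigr)=\frac nd\log\chi+O\bigl(\lambda+\sqrt{n\lambda}\bigr),
\]
which proves the theorem.
\end{proof}

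Table~\ref{tab:summary} collects the resulting growth rates.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Class $\K$&Largest lattice&Tuples\\ \hline
Chains ($\chi$ is the width of $\Lt$)&$\chi^n$&$\chi^{n/2}$\\
Breadth at most $d$&$\chi^n$&$\chi^{n/(2d)}$\\
Any $\K\subseteq\Br_d$ closed under ordinal sums&$\chi^n$&from $\chi^{n/(2d)}$ to $\chi^{n/2}$
\end{tabular}
\caption{Worst-case cost, up to factors $2^{o(n)}$, of simulating a relation over $\Lt$ with $n$ attributes and at most $n$ tuples. Here $\chi=\chi(\Lt,\K)$, and the two costs are minimized separately.}
\label{tab:summary}
\end{table}

\begin{example}
Suppose that the attributes store triples, compared componentwise, so that $\Lt$ is the Boolean lattice with three atoms. We give worst-case costs up to factors $2^{o(n)}$. Chains need $3^n$ abstract values and $3^{n/2}$ tuples. Lattices of breadth at most two need $(3/2)^n$ abstract values and $(3/2)^{n/4}$ tuples. With breadth three, the eight original values and the original tuples suffice.
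\end{example}

\section{Related work}\label{sec:related}

The framework is due to Nourine, Petit and Vilmin \cite{NPV}. They present their interpretations as an extension to lattices of the $\alpha$-cuts of fuzzy logic. They also show that the number of realities can be exponential, but their example uses three-element chains, so it does not separate one class of lattices from another. Numerical scales underlie differential dependencies \cite{SC11} and most fuzzy FDs \cite{JCE17}, while Belohlavek and Vychodil \cite{BV18} work with residuated lattices. Vilmin et al.\ \cite{VFPS23} vary the properties of a single comparison predicate per attribute, and study the complexity of the $g_3$-error. We know of no earlier bound on the cost of changing the lattices while keeping the FDs of all realities.

The size of a relation representing \emph{one} closure system is the subject of the theory of Armstrong relations. The first construction in Lemma~\ref{lem:realize}, and the square root between numbers of tuples and numbers of comparisons, are classical there \cite{BDFS84}. Rudolph \cite{Rud17} compares the succinctness of several representations of one closure operator. Our lower bounds have a different cause. Each closure system of $r_n$ has at most $\log n$ generators, and the cost comes from holding all of them in one relation.

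Several tools are borrowed. The link between representable sets and order embeddings is a standard fact about subcontexts in formal concept analysis \cite{GW99}. Polynomial bounds on the size of lattices of bounded breadth, of which \eqref{eq:h} is a simple case, are studied by Albano and Chornomaz \cite{AC17}. That fractional covers govern the covering of Cartesian powers goes back to McEliece and Posner \cite{MP71}; see also Lov\'asz \cite{Lov75}. The double counting in Step~1 of Theorem~\ref{thm:lower} is that of the sampling lemma of G\"artner and Welzl \cite{GaW01}.

Lemma~\ref{lem:behrend} uses Behrend's observation that a sphere contains no three collinear points \cite{Beh46}, in the manner of Ruzsa and Szemer\'edi \cite{RS78}. Closely related constructions of higher order were given by Alon and Shapira \cite{AS06} and by Gowers and Janzer \cite{GJ20}. We claim no novelty for that method, and include a proof because we need the dependence on $m$.

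\section{Conclusion}\label{sec:conclusion}

Suppose that the attributes are kept and that the FDs of every reality must be reproduced. Then an abstract lattice can be replaced at subexponential worst-case cost only by a class of lattices that already contains it as a subposet. We determined the growth rate of the lattices for every class closed under ordinal sums, and that of the number of tuples for the classes $\Br_d$.

We have not determined the growth rate of the number of tuples for $d\geq2$ numerical scores per attribute, that is, for the class $\Dm_d$. It lies between $\chi^{1/(2d)}$ and $\chi^{1/2}$, and the proof of Theorem~\ref{thm:tuples} gives no control on dimension. A second question concerns the error term in Theorem~\ref{thm:lower}. Can a relation with a bounded number of tuples force lattices of size $\Omega(\chi^n)$ for every class?

\appendix

\section{Proofs of Section~\ref{sec:prelim}}

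\begin{proof}[Proof of Lemma~\ref{lem:crown}]
Suppose that there is a $d$-crown. A meet of at most $d$ of the $\beta_j$ omits some $\beta_i$. It is then above $\alpha_i$, and so it is not below $\beta_i$. Hence it differs from $\bigwedge_j\beta_j$, and the breadth exceeds $d$.

Conversely, take a set whose meet is not the meet of at most $d$ of its elements. Pass to a minimal subset with the same meet. This subset has at least $d+1$ elements, and none of them is above the meet of the others. Any $d+1$ of them $\beta_0,\dots,\beta_d$, together with $\alpha_i=\bigwedge_{j\neq i}\beta_j$, form a $d$-crown.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
\emph{Item 1.} Let $\mathrm{dom}(A)=\Lt_A\times\mathbb N$. Let $f_A((a,i),(b,j))$ be $1$ if the two arguments are equal, and $a\wedge b$ otherwise. This function is commutative, surjective and reflexive. It also satisfies $f_A(\xi,\eta)\wedge f_A(\eta,\zeta)\leq f_A(\xi,\zeta)$, so every threshold defines an equivalence relation.

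Write $G=\{x_1,\dots,x_m\}$ and let $x_0$ be the top abstract tuple. Put $t_i[A]=(x_i[A],i)$ for $0\leq i\leq m$. For $i\neq j$, the comparison of $t_i$ and $t_j$ is $x_i\wedge x_j$. Hence $r=\{t_0,\dots,t_m\}$ is as required.

\medskip
\emph{Item 2.} Let $m=\lceil\sqrt{2|G|}\rceil+1$, so that $\binom m2\geq|G|$. Choose a surjection $\{i,j\}\mapsto x_{ij}$ from the two-element subsets of $[m]$ onto $G$. For $i,j\in[m]$, put $f_A(i,i)=1$, and $f_A(i,j)=x_{ij}[A]$ if $i\neq j$. Extend $f_A$ to a commutative, reflexive and surjective function on $\mathbb N^2$. The tuples $t_i$ with $t_i[A]=i$ for all $A$, where $i\in[m]$, form the required relation.
\end{proof}

\section{Proofs of Section~\ref{sec:simulation}}

\begin{proof}[Proof of Proposition~\ref{prop:chi}]
\emph{Item 1.} In a cover of total weight $1$, every set of positive weight is all of $\Lt^+$. So $\chi=1$ if and only if $\Lt^+$ is $\K$-representable. An order embedding can serve as both $\sigma$ and $\tau$.

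Conversely, let $\sigma$ and $\tau$ represent $\Lt^+$, and put $e(z)=\bigvee\{\sigma(a)\mid0\neq a\leq z\}$. The map $e$ is increasing, and $e(z)\leq\tau(z)$. If $a\neq0$ and $e(a)\leq e(z)$, then $\sigma(a)\leq e(a)\leq\tau(z)$, so $a\leq z$. Thus $e$ is an order embedding.

\medskip
\emph{Item 2.} Suppose that a member of $\K$ has breadth at least $|\Lt|$. By Lemma~\ref{lem:crown}, it has a crown $(\alpha_a,\beta_a)_{a\in\Lt}$ indexed by $\Lt$. The maps $\sigma(a)=\alpha_a$ and $\tau(z)=\bigwedge\{\beta_b\mid b\nleq z\}$ represent $\Lt^+$, so $\chi=1$.

\medskip
\emph{Item 3.} If a set represented by $\sigma,\tau$ contains incomparable elements $a,b$, then $\sigma(a),\sigma(b),\tau(b),\tau(a)$ is a $1$-crown. So only chains are $\Br_1$-representable. Conversely, a non-empty chain $T$ is represented in $T\cup\{0\}$ by $\sigma(a)=a$ and $\tau(z)=\max\{a\in T\cup\{0\}\mid a\leq z\}$. A largest antichain shows that $\chi$ is at least the width, and Dilworth's theorem gives equality.

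\medskip
\emph{Item 4.} Let $\Lt$ be the lattice of subsets of $\{0,\dots,d\}$. Its atoms and their complements form a $d$-crown. So a $\Br_d$-representable set contains at most $d$ of the $d+1$ atoms, and
\[
\chi(\Lt,\Dm_d)\geq\chi(\Lt,\Br_d)\geq(d+1)/d.
\]
For the upper bound, define $\tau\colon\Lt\to\{0,1,2\}^d$ as follows. For $i\in[d]$, the $i$-th coordinate of $\tau(z)$ is $0$ if $i\notin z$, it is $1$ if $i\in z$ and $0\notin z$, and it is $2$ if $0,i\in z$. If $a$ contains some $i\in[d]$, then $a\subseteq z$ if and only if $\tau(a)\leq\tau(z)$. Hence $\Lt^+$ without the atom $\{0\}$ is $\Dm_d$-representable. By symmetry, so is $\Lt^+$ without any one atom. Giving weight $1/d$ to each of these $d+1$ sets yields a cover.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boxes}]
Dividing the weights of an optimal cover by $\chi$ gives a random $\K$-representable set that contains each $a\in\Lt^+$ with probability at least $1/\chi$. Draw all the factors of $N$ boxes independently in this way. A given threshold is missed by all the boxes with probability at most $(1-\chi^{-n})^N\leq|\Lt|^{-n}$. There are fewer than $|\Lt|^n$ thresholds, so some outcome covers them all.
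\end{proof}

\section{Proofs of Section~\ref{sec:cost}}

\begin{proof}[Proof of Lemma~\ref{lem:behrend}]
Let $p=\lceil(DN)^{1/(dD-2)}\rceil$. Consider the $p^{dD}$ polynomials $Q(X)$ of degree less than $d$ whose coefficients are vectors in $\{0,\dots,p-1\}^D$. The squared Euclidean norm of $Q(0)$ takes at most $Dp^2$ values. Since $p^{dD}/(Dp^2)\geq N$, we can choose $N$ distinct polynomials $Q_1,\dots,Q_N$ for which this norm is the same. Put
\[
\Omega=[m]\times\{0,\dots,dm^{d-1}p-1\}^D,\qquad H_c=\{(\ell,Q_c(\ell))\mid\ell\in[m]\}\subseteq\Omega,
\]
and let $\pos$ be the first projection. Item 1 is immediate, and item 3 follows from $p\leq2(DN)^{1/(dD-2)}$.

For item 2, write $\omega_j=(\ell_j,\xi_j)$. Since $d\geq2$, any two of the $\omega_j$ lie in a common set $H_{c_i}$. So the positive integers $\ell_0,\dots,\ell_d$ are distinct. Let $Q$ be the polynomial of degree at most $d$, with coefficients in $\mathbb R^D$, such that $Q(\ell_j)=\xi_j$ for all $j$. Let $\Delta$ be its coefficient of $X^d$. The polynomial $Q-Q_{c_i}$ has the same coefficient of $X^d$, and it vanishes at $\ell_j$ for all $j\neq i$. Therefore
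\[
Q_{c_i}(X)=Q(X)-\Delta\prod_{j\neq i}(X-\ell_j).
\]
Evaluating at $0$ gives $Q_{c_i}(0)=Q(0)-\theta_i\Delta$, where the numbers $\theta_i=(-1)^d\ell_0\cdots\ell_d/\ell_i$ are pairwise distinct. If $\Delta\neq0$, the vectors $Q_{c_i}(0)$ are $d+1\geq3$ distinct collinear points of equal norm, which is impossible. So $\Delta=0$, every $Q_{c_i}$ equals $Q$, and $c_0=\dots=c_d$.
\end{proof}

\end{document}
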